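# Optimal Block Coordinate Regularization by Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization by denoising (RED) estimates a vector by finding a zero of $G=\nabla g+\tau(I-D)$, where $g$ is a convex data-fidelity term and $D$ is a denoiser. For a vector split into $b$ blocks, Sun, Liu, and Kamilov stated a residual bound of order $(L_{\max}+\tau)R_0\sqrt{b/t}$ after $t$ block updates. We determine the best possible bound for nonexpansive denoisers. With $t_g$ block gradient evaluations and $t_D$ block denoiser evaluations, the minimax residual is of order
$$\left(\frac{b^2\min\{L,\;L_{\max}+\tau\}}{t_g^2}+\frac{b\,\tau}{t_D}\right)R_0 .$$
Here $L$ and $L_{\max}$ are the global and block Lipschitz constants of $\nabla g$, and $R_0$ bounds the initial distance to a solution. We give an algorithm that attains both terms at once, with no logarithmic factor, and a matching lower bound for all randomized algorithms. The denoiser need not be separable or derived from a regularizer. We also show that the weaker block nonexpansiveness assumption of the original theorem admits no residual bound for any algorithm.

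## I. Introduction

Recovering a vector $x\in\mathbb R^n$ from incomplete and noisy measurements requires prior information. In imaging, that information is often available only through a denoiser $D:\mathbb R^n\to\mathbb R^n$. Plug-and-play priors [2] and regularization by denoising (RED) [3] combine such a denoiser with a model of the measurements. A general denoiser is not derived from any regularizer [4], so RED is best viewed as an equation to be solved, with accuracy measured by its residual.

For large problems, Sun, Liu, and Kamilov [1] proposed block coordinate RED (BC-RED), which changes one block of $x$ at a time. Their main theorem states that the residual decays as $t^{-1/2}$, with a constant set by the block smoothness of the data-fidelity term. Later methods for cocoercive equations achieve the rate $t^{-1}$ [5], [7], [8]. These methods treat the data term and the denoiser as one operator. An ill-conditioned data term therefore slows them down and also increases the number of calls to the denoiser.

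In this work, we introduce *accelerated BC-RED (ABC-RED)* and prove two main results. The first is an upper bound in which the contribution of the data term decays as $t^{-2}$ and depends on block smoothness, while the number of denoiser calls is independent of the data term's smoothness. The second shows that no randomized algorithm can improve either part by more than a constant factor. To our knowledge, this is the first characterization of the block oracle complexity of RED. We also identify a gap in the proof of [1, Theorem 1] and prove a corrected statement.

## II. Background

RED seeks a zero of
$$G:=\nabla g+H,\qquad H:=\tau(I-D),\qquad \tau>0. \tag{1}$$
Write $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_b}$, and let $U_i$ inject the $i$th block. A *block gradient call* returns $\nabla_i g(x)=U_i^{\mathsf T}\nabla g(x)$, and a *block denoiser call* returns $D_i(x)=U_i^{\mathsf T}D(x)$. A full evaluation counts as $b$ block calls. A differentiable function has *block constants* $L_i$ if its $i$th block gradient is $L_i$-Lipschitz in $x_i$ when the other blocks are fixed. Norms are Euclidean, and $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$.

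BC-RED draws $i$ uniformly and sets $x^k=x^{k-1}-\gamma U_iU_i^{\mathsf T}G(x^{k-1})$. For $\gamma=1/(L_{\max}+2\tau)$, the bound stated in [1, Theorem 1] for a uniformly chosen iterate $\hat x$ among the first $t$ is
$$\|G(\hat x)\|_{\rm rms}\le (L_{\max}+2\tau)R_0\sqrt{b/t}. \tag{2}$$

When $D$ is nonexpansive and $\nabla g$ is $L$-Lipschitz, $G$ is $1/(L+2\tau)$-cocoercive. Halpern's iteration then gives the residual $b(L+2\tau)R_0/t$ from $t/b$ full evaluations [5], an optimal order when only cocoercivity is known [6]. Tran-Dinh and Luo [7] obtained an $O(1/t)$ residual with random block updates under a blockwise cocoercivity condition. Nguyen-Trung, Necoara, and Tran-Dinh [8] extended this rate to finite-sum inclusions.

Faster rates are known when the gradient structure is used. For a convex gradient plus a monotone operator, mirror-prox sliding [9] separates the two oracle costs for a gap criterion, and Lee, Ryu, and Yun [10] obtain an accelerated linear rate under strong monotonicity. Both use full gradients and the global constant $L$. Accelerated coordinate descent [11]–[14] depends only on block constants, and Ivanova et al. [15] combine it with oracle separation. Those results require an objective function, which (1) generally lacks.

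We also use recursive regularization, due to Allen-Zhu [16] and developed in [17]–[19], to turn distance bounds into residual bounds. Our schedule is that of Zhou [19], who likewise changes solvers once the regularization is large. Lower bounds built from parallel chains appear in [19], [20] for linear-span methods. Our extension to arbitrary randomized algorithms adapts the random rotation arguments of [21], [22].

## III. Accelerated Block Coordinate RED

The denoiser couples all the blocks and need not be a gradient. We handle both difficulties by moving it into a block of its own.

Let $D$ be nonexpansive. For $\lambda\in\{0,1/(4\tau)\}$, define
$$A:=H\circ(I-\lambda H)^{-1}.$$
This operator is monotone (Lemma 1), and one evaluation of $D$ at $v$ gives the exact point $(v-\lambda H(v),H(v))$ of its graph. For $\lambda=1/(4\tau)$, set
$$F(u,x):=g(x)+2\tau\|x-u\|^2. \tag{3}$$
Regard $u\in\mathbb R^n$ as block $0$ of $z=(u,x)$. The equation $G(x)=0$ then becomes
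$$\Phi(z):=\nabla F(z)+U_0A(z_0)=0, \tag{4}$$
and $F$ has block constants $M_0=4\tau$ and $M_i=L_i+4\tau$. This is half-quadratic splitting [23], made exact by the correspondence between firmly nonexpansive maps and resolvents [24].

The next three routines apply to any equation of the form (4) in which $F$ is convex with block constants $M_i>0$. Block $0$ may be absent, in which case $\Phi=\nabla F$.

**Denoising step $\mathrm{Res}(z,q,\eta)$.** Given $z,q\in\mathbb R^n$ and $\eta>0$, put
$$K(v):=v+(\eta-\lambda)H(v)-z+\eta q,\qquad v^0:=z-\lambda q. \tag{5}$$
If $\eta\ge\lambda$, perform $J=\lceil6\tau\eta\rceil+5$ steps of
$$v^{j+1}=\frac{v^0}{j+2}+\frac{j+1}{j+2}\left(v^j-\frac{K(v^j)}{1+\tau(\eta-\lambda)}\right).$$
If $\eta<\lambda$, perform $J=\lceil\log_2(\lambda/\eta)\rceil+3$ steps of $v^{j+1}=v^j-K(v^j)$. In both cases return $(u,w)=(v^J-\lambda H(v^J),H(v^J))$.

Algorithm 1 inserts this step into accelerated coordinate descent [12]–[14], using the relative-error extragradient correction of Solodov and Svaiter [25].

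> **Algorithm 1: $\mathrm{Sweep}(F,z^0,T)$**
>
> Set $S=\sum_i\sqrt{M_i}$, $p_i=\sqrt{M_i}/S$, and $\bar z^0=z^0$. For $k=1,\dots,T$:
>
> 1. Set $\theta=2/(k+1)$ and $y=(1-\theta)\bar z^{k-1}+\theta z^{k-1}$.
> 2. Draw $i$ with probability $p_i$. Set $\eta=k/(4S^2p_i)$ and $q=\nabla_iF(y)$.
> 3. If $i\ne0$, set $(u,w)=(z_i^{k-1}-\eta q,0)$. Otherwise set $(u,w)=\mathrm{Res}(z_0^{k-1},q,\eta)$.
> 4. Set $z^k=z^{k-1}-\eta U_i(q+w)$ and $\bar z^k=y+(\theta/p_i)U_i(u-z_i^{k-1})$.
>
> Return $\bar z^T$.

> **Algorithm 2: $\mathrm{Stages}(F,c^0,\mu,\nu)$, for $0<\mu\le\nu$**
>
> Set $F_0=F$, $\mu_0=0$, and $N=1+\lceil\log_2(\nu/\mu)\rceil$. For $s=1,\dots,N$:
>
> 1. Set $\mu_s=2^{s-1}\mu$ and $F_s=F_{s-1}+\frac{\mu_s-\mu_{s-1}}2\|\cdot-c^{s-1}\|^2$.
> 2. Set $T_s=\lceil12\sum_i\sqrt{1+M_i/\mu_s}\rceil$.
> 3. Set $c^s=\mathrm{Sweep}(F_s,c^{s-1},T_s)$, with block constants $M_i+\mu_s$.
>
> Return $c^N$.

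ABC-RED has one accuracy parameter $\mu>0$. If $\mu>\tau$, we first replace $(\tau,D)$ by $(\mu,I-H/\mu)$. This leaves $H$ unchanged and keeps the denoiser nonexpansive, so we may assume $\mu\le\tau$.

> **Algorithm 3: ABC-RED**
>
> 1. With $\lambda=1/(4\tau)$ and $F$ from (3), compute $(\bar u,\bar x)=\mathrm{Stages}(F,(x^0-\lambda H(x^0),x^0),\mu,\tau)$.
> 2. Let $\phi=g+\frac\tau2\|\cdot-D(\bar x)\|^2$, with block constants $L_i+\tau$ and no block $0$. Compute $x'=\mathrm{Stages}(\phi,\bar x,\tau,L_{\max}+\tau)$. Let $\phi_N$ and $\mu_N$ be the last function and parameter of this call.
> 3. Draw $\ell$ uniformly from $\{0,\dots,b-1\}$. Starting from $x'$, perform $\ell$ steps $x\leftarrow x-U_i\nabla_i\phi_N(x)/(2\mu_N)$ with independent uniform indices. Return the result $\hat x$.

Steps 2 and 3 approximate one RED fixed-point step [3] and need only one evaluation of $D$.

When $L<\tau$, we also use a *single-block variant*. It treats all of $x$ as block $0$, with $\lambda=0$, $F=g$, and $M_0=\nu:=\max\{L,\mu\}$. It computes $\bar x=\mathrm{Stages}(g,x^0,\mu,\nu)$ and returns the first component of $\mathrm{Res}(\bar x,\nabla g(\bar x),1/\nu)$.

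In Algorithm 1, the vectors $z^k$ and $k(k+1)(\bar z^k-z^k)$ change only in the sampled block. For least-squares data terms, one can therefore store their images under the measurement matrix and avoid full-vector operations in the steps with $i\neq0$, as in [12].

## IV. Convergence Analysis and Optimality

We first bound the residual of ABC-RED and then show that the bound is optimal.

### A. Fixed Point Convergence of ABC-RED

**Assumption 1.** *There is $x^*$ with $G(x^*)=0$ and $\|x^0-x^*\|\le R_0$.*

Unlike [1], we allow an unbounded solution set. The algorithm does not use $R_0$.

**Assumption 2.** *The function $g$ is convex and differentiable, with block constants $L_i>0$ and an $L$-Lipschitz gradient.*

Write $L_{\max}=\max_iL_i$ and $L_{\min}=\min_iL_i$. Since $\sum_iL_i$ is always a valid global constant [11], we take $L_{\max}\le L\le\sum_iL_i$.

**Assumption 3.** *The denoiser $D$ is nonexpansive.*

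This covers proximal operators, networks normalized to have Lipschitz constant one, and nonexpansive denoisers applied block by block. The hypothesis in [1] is weaker. It asks only for *block nonexpansiveness*, meaning that $D_i$ is nonexpansive in $x_i$ with the other blocks fixed. However, step (d) of the proof there applies an inequality for points differing in one block to $x$ and $x^*$, which may differ in every block. The next result shows that the hypothesis must be strengthened.

**Proposition 1.**

*(i) Let $b=2$, and replace Assumption 3 by block nonexpansiveness. For any fixed $L_i,\tau,R_0>0$ and any finite numbers of calls, no algorithm has a finite bound on $\|G(\hat x)\|_{\rm rms}$ valid in all dimensions, even if the zero of $G$ is unique. In particular, (2) fails in this generality.*

*(ii) Under Assumptions 1–3, BC-RED with $0<\gamma\le1/(L_{\max}+2\tau)$ satisfies*
$$\frac1t\sum_{k=1}^t\mathbb E\|G(x^{k-1})\|^2\le\frac b{\gamma t}\left(\frac1\gamma+2L\right)R_0^2.$$

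Thus the step-size and the exponent in [1] are valid for nonexpansive denoisers. Our main result improves the rate.

**Theorem 1.** *There are absolute constants $C,C_0,C_1$ such that the following hold under Assumptions 1–3.*

*(i) For every $\mu>0$, ABC-RED returns $\hat x$ with $\|G(\hat x)\|_{\rm rms}\le30\mu R_0$. It makes at most*
$$C\left[\sum_{i=1}^b\sqrt{\frac{L_i+\tau}{\mu}}+b\log\left(2+\frac{L_{\max}}{\tau+\mu}\right)\right] \tag{6}$$
*block gradient calls and, in expectation, at most $C(1+\tau/\mu)$ full evaluations of $D$.*

*(ii) Let $t_g,t_D\ge C_0b$ and $\Lambda:=\min\{L,L_{\max}+\tau\}$. Using at most $t_g$ block gradient calls and $t_D/b$ full evaluations of $D$ on every run, one can compute $\hat x$ with*
$$\|G(\hat x)\|_{\rm rms}\le C_1\left(\frac{b^2\Lambda}{t_g^2}+\frac{b\tau}{t_D}\right)R_0. \tag{7}$$

The proof is in Appendix A. The table compares the calls sufficient for residual $\varepsilon$, with $\varkappa=R_0/\varepsilon$. Constant factors and additive terms of order $b$ are omitted.

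| Method | Block gradient calls | Block denoiser calls |
|---|---|---|
| BC-RED, as stated in [1] | $b(L_{\max}+\tau)^2\varkappa^2$ | $b(L_{\max}+\tau)^2\varkappa^2$ |
| Halpern iteration [5] | $b(L+\tau)\varkappa$ | $b(L+\tau)\varkappa$ |
| Theorem 1 | $b\sqrt{\min\{L,L_{\max}+\tau\}\,\varkappa}$ | $b\tau\varkappa$ |

ABC-RED only evaluates the denoiser in full, so its guarantee also applies when one output block of $D$ is as expensive as the whole output.

The paper [1] also considers block nonexpansive denoisers $D=I-\nabla h/\tau$ with $h$ convex. For these, apply Theorem 1 to $g+h$ and the identity denoiser, whose calls are free. The residual after $t\ge C_0b$ calls is then $O(b^2(L_{\max}+\tau)R_0/t^2)$.

### B. Lower Bounds for Randomized Algorithms

An *algorithm with budgets $(t_g,t_D)$* knows $x^0$, the block sizes, and all the constants above. It accesses $g$ and $D$ through at most $t_g$ block gradient calls and $t_D$ block denoiser calls. Its queries and output may be arbitrary measurable functions of earlier answers and internal randomness.

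**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $b,L_i,L,\tau,R_0$ and integers $t_g,t_D\ge b$. There are block sizes such that every algorithm with these budgets has an instance satisfying Assumptions 1–3, with $g$ quadratic and $D$ linear, on which*
$$\|G(\hat x)\|_{\rm rms}\ge c\left(\frac{(\sum_i\sqrt{L_i})^2+b^2\min\{\tau,L,bL_{\min}\}}{t_g^2}+\frac{b\tau}{t_D}\right)R_0. \tag{8}$$

The proof is in Appendix B. For the class described by $L_{\max}$, as in [1], take all $L_i=L_{\max}$. Then $L\le bL_{\min}$ and $L_{\max}+\min\{\tau,L\}\ge\Lambda$, so (8) matches (7).

**Corollary 1.** *Consider the problems satisfying Assumptions 1–3 with given $b,L_{\max},L,\tau,R_0$, in arbitrary dimension. For $t_g,t_D\ge C_0b$, the minimax value of $\|G(\hat x)\|_{\rm rms}$ is*
$$\Theta\!\left(\left(\frac{b^2\min\{L,L_{\max}+\tau\}}{t_g^2}+\frac{b\tau}{t_D}\right)R_0\right).$$

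The corollary says when block gradients help. Methods restricted to full gradients cannot do better than order $b^2LR_0/t_g^2$ (see the remark in Appendix B). Block gradients therefore improve the first term by a factor of order $L/\Lambda$. This factor can be of order $b$ when $\tau\le L_{\max}$, decreases as $\tau$ grows, and equals one when $\tau\ge L$.

For unequal block constants, Theorems 1 and 2 show that the optimal *total* number of block calls is of order
$$\sum_i\sqrt{L_iR_0/\varepsilon}+b\tau R_0/\varepsilon,$$
up to an additive term $O(b\log(2+L_{\max}R_0/\varepsilon))$.

## V. Conclusion and Future Work

We have determined the minimax residual of block coordinate RED with nonexpansive denoisers, for separate gradient and denoiser budgets. The results concern worst-case oracle complexity in high dimension. We have not optimized the constants or tested ABC-RED numerically. For very unequal block constants, it remains open whether the additive logarithm in (6) is needed, and what the optimal number of gradient calls alone is when $\tau>bL_{\min}$.

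## Appendix

Appendices A and B prove Theorems 1 and 2, and Appendix C proves Proposition 1. Appendix D states the standard facts (F1)–(F5) used in the proofs.

### A. Proof of Theorem 1

We analyze the reformulation and the three routines, and then combine them.

**Lemma 1.** *The operator $A$ is well defined, continuous, and monotone. For $\lambda=1/(4\tau)$ and $F$ from (3), the point $(x^*-\lambda H(x^*),x^*)$ is a zero of $\Phi$ within distance $\sqrt2R_0$ of $(x^0-\lambda H(x^0),x^0)$. Moreover, $\|G(x)\|\le\sqrt2\|\Phi(u,x)\|$ for all $u,x$.*

*Proof.* The map $\lambda H$ is $\frac12$-Lipschitz, so $I-\lambda H$ has a Lipschitz inverse. If $u=v-\lambda H(v)$ and $u'=v'-\lambda H(v')$, then (F1) gives
$$\langle A(u)-A(u'),u-u'\rangle\ge\left(\tfrac1{2\tau}-\lambda\right)\|H(v)-H(v')\|^2\ge0.$$

Now let $\lambda=1/(4\tau)$, so that $I-\lambda H=\frac34I+\frac14D$ is nonexpansive. This gives the distance bound. For $u=v-\lambda H(v)$, the components of $\Phi(u,x)$ are
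$$r_u=(v-x)/\lambda,\qquad r_x=\nabla g(x)+(x-u)/\lambda.$$
Both vanish when $v=x=x^*$. Finally,
$$G(x)-r_x=\lambda^{-1}\big[(I-\lambda H)(v)-(I-\lambda H)(x)\big]$$
has norm at most $\|r_u\|$. Hence $\|G(x)\|\le\|r_x\|+\|r_u\|\le\sqrt2\|\Phi(u,x)\|$. ∎

**Lemma 2.** *The routine $\mathrm{Res}(z,q,\eta)$ uses at most $7+6\tau\eta+2\sqrt{\lambda/\eta}$ evaluations of $D$. Its output satisfies $w=A(u)$ and*
$$\|u-z+\eta(q+w)\|\le\tfrac12\|u-z\|. \tag{9}$$

*Proof.* The routine uses $J+1$ evaluations. This gives the count, because $\log_2s\le2\sqrt s$.

By (F3), there is $u^\circ$ with $u^\circ-z+\eta(q+A(u^\circ))=0$. Put $d=\|u^\circ-z\|$ and $v^\circ=u^\circ+\lambda A(u^\circ)$. Then $K(v^\circ)=0$ and
$$v^\circ-v^0=(1-\lambda/\eta)(u^\circ-z).$$
We claim that $\|K(v^J)\|\le d/3$.

If $\eta\ge\lambda$, let $\beta=\tau(\eta-\lambda)$. The map $v\mapsto v-K(v)/(1+\beta)=(\beta D(v)+z-\eta q)/(1+\beta)$ is nonexpansive, and $\|v^0-v^\circ\|\le d$. By (F4),
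$$\|K(v^J)\|\le\frac{2(1+\tau\eta)d}{J+1}\le\frac d3.$$
If $\eta<\lambda$, then $I-K$ is $\frac12$-Lipschitz. Hence $\|K(v^J)\|\le\frac32\,2^{-J}(\lambda/\eta)d\le d/3$.

The left side of (9) equals $\|K(v^J)\|$. Since $I+\eta A$ is $1$-strongly monotone, $\|u-u^\circ\|\le d/3$. Thus $\|u-z\|\ge2d/3$, which proves (9). ∎

For a zero $z^*$ of $\Phi$, we use the Bregman potential, as in [10]:
$$\tilde F(z):=F(z)-F(z^*)-\langle\nabla F(z^*),z-z^*\rangle.$$
It is convex and nonnegative, vanishes at $z^*$, and has the same block constants as $F$.

**Lemma 3.** *Algorithm 1 satisfies $\mathbb E\tilde F(\bar z^T)\le4S^2\|z^0-z^*\|^2/T^2$. If block $0$ is present, its expected number of evaluations of $D$ is at most*
$$7p_0T+\tfrac32\tau T^2/S^2+8\sqrt{\lambda M_0\,p_0T}. \tag{10}$$

*Proof.* Condition on the history before iteration $k$, and write $z=z^{k-1}$. Let $\eta_i,q_i,u_i,w_i$ be the values that would be computed if $i$ were drawn. Put $u=(u_i)_i$ and $z_i^+=z_i-\eta_i(q_i+w_i)$.

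(a) By (F2),
$$\mathbb E\tilde F(\bar z^k)\le\tilde F(y)+\theta\langle\nabla\tilde F(y),u-z\rangle+\sum_i\frac{M_i\theta^2}{2p_i}\|u_i-z_i\|^2.$$

(b) Since $y+\theta(z^*-z)=(1-\theta)\bar z^{k-1}+\theta z^*$, convexity gives
$$\tilde F(y)+\theta\langle\nabla\tilde F(y),z^*-z\rangle\le(1-\theta)\tilde F(\bar z^{k-1}).$$

(c) We have $\nabla_0\tilde F(y)=q_0+A(z_0^*)$, and $\nabla_i\tilde F(y)=q_i$ for $i\ne0$. By monotonicity of $A$, every $i$ satisfies
$$\begin{aligned}
2\eta_i\langle\nabla_i\tilde F(y),u_i-z_i^*\rangle
&\le2\langle z_i-z_i^+,u_i-z_i^*\rangle\\
&=\|z_i-z_i^*\|^2-\|z_i^+-z_i^*\|^2+\|u_i-z_i^+\|^2-\|u_i-z_i\|^2\\
&\le\|z_i-z_i^*\|^2-\|z_i^+-z_i^*\|^2-\tfrac34\|u_i-z_i\|^2.
\end{aligned}$$
The last line uses (9) for $i=0$, and $u_i=z_i^+$ otherwise.

(d) Let $\alpha_k=k(k+1)/(8S^2)$. Since $M_i=S^2p_i^2$,
$$\alpha_k(1-\theta)=\alpha_{k-1},\qquad\alpha_k\theta=p_i\eta_i,\qquad\frac{\alpha_kM_i\theta^2}{2p_i}\le\frac{p_i}4.$$
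Multiply (a) by $\alpha_k$ and apply (b) and (c). The coefficient of $\|u_i-z_i\|^2$ is at most $p_i/4-3p_i/8<0$, so
$$\mathbb E\left[\alpha_k\tilde F(\bar z^k)+\tfrac12\|z^k-z^*\|^2\right]\le\alpha_{k-1}\tilde F(\bar z^{k-1})+\tfrac12\|z^{k-1}-z^*\|^2.$$
Taking total expectations and using $\alpha_0=0$ proves the first claim.

(e) For (10), multiply the count in Lemma 2 by $p_0$, substitute $\eta=k/(4S^2p_0)$, and sum over $k$. Use $\sum_{k\le T}k\le T^2$ and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$. ∎

**Lemma 4.** *Suppose $\Phi$ has a zero $\zeta^0$ with $\|c^0-\zeta^0\|\le r$. In Algorithm 2, let $\Phi_s$ be (4) with $F_s$ in place of $F$. For $s\ge1$, let $\zeta^s$ be its unique zero, and define $\tilde F_s$ relative to $\zeta^s$. Then $\nu\le\mu_N<2\nu$ and*
$$\|\Phi(\zeta^N)\|_{\rm rms}\le2\mu r,\qquad\mu_N^2\,\mathbb E\|c^N-\zeta^N\|^2\le2\mu_N\mathbb E\tilde F_N(c^N)\le(\mu r/4)^2. \tag{11}$$
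*If $M_0\le4\tau$ and $\nu\le\tau$, the expected number of evaluations of $D$ is $O(\tau/\mu)$.*

*Proof.* The bounds on $\mu_N$ follow from the choice of $N$, and the zeros exist by (F3). Put $d_s=\|c^s-\zeta^s\|$.

We have $\Phi_{s-1}(\zeta^s)=(\mu_s-\mu_{s-1})(c^{s-1}-\zeta^s)$. Monotonicity gives $\langle c^{s-1}-\zeta^s,\zeta^s-\zeta^{s-1}\rangle\ge0$, and therefore
$$\|c^{s-1}-\zeta^s\|^2+\|\zeta^s-\zeta^{s-1}\|^2\le d_{s-1}^2. \tag{12}$$

Let $S_s=\sum_i\sqrt{M_i+\mu_s}$, so that $12S_s/\sqrt{\mu_s}\le T_s\le13S_s/\sqrt{\mu_s}$. Apply Lemma 3 conditionally on the earlier stages. With strong convexity and (12), this gives
$$\mu_s^2\,\mathbb Ed_s^2\le2\mu_s\mathbb E\tilde F_s(c^s)\le\mu_s^2\,\mathbb Ed_{s-1}^2/16.$$
Thus $\|d_s\|_{\rm rms}\le4^{-s}r$. The second part of (11) follows from $\mu_N4^{-N}\le\mu/4$.

By (12), $\|c^{s-1}-\zeta^N\|\le\sum_{j=s}^Nd_{j-1}$. Since $\Phi_N(\zeta^N)=0$,
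$$\|\Phi(\zeta^N)\|\le\sum_{s=1}^N(\mu_s-\mu_{s-1})\|c^{s-1}-\zeta^N\|\le\sum_{j=1}^N\mu_jd_{j-1}.$$
Minkowski's inequality now proves the first part of (11).

Under the last hypotheses, $\mu_s\le2\tau$ and $M_0+\mu_s\le6\tau$. Stage $s$ therefore has
$$p_0T_s\le13\sqrt{6\tau/\mu_s},\qquad T_s^2/S_s^2\le169/\mu_s,\qquad\lambda(M_0+\mu_s)\le3/2.$$
So (10) is $O(\tau/\mu_s)$, and these costs sum geometrically. ∎

*Proof of Theorem 1.* In steps (a)–(e), $\tau$ denotes the value after the normalization $\mu\le\tau$.

(a) *Step 1 of ABC-RED.* Let $x^\sharp$ be the $x$-component of the last regularized zero. Lemmas 1 and 4, with $r=\sqrt2R_0$, give
$$\|G(x^\sharp)\|_{\rm rms}\le4\mu R_0,\qquad\tau\|\bar x-x^\sharp\|_{\rm rms}\le\mu R_0/2.$$

(b) *Freezing the denoiser.* Let $x_\phi$ minimize $\phi$, and put $\delta=\tau\|\bar x-x_\phi\|$. For every $x$,
$$\|\nabla\phi(x)-G(x)\|\le\tau\|x-\bar x\|,\qquad\tau\|x-x_\phi\|\le\|\nabla\phi(x)\|.$$
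Taking $x=x^\sharp$ gives $\delta\le2\tau\|\bar x-x^\sharp\|+\|G(x^\sharp)\|$, so $\|\delta\|_{\rm rms}\le5\mu R_0$. The same two inequalities give
$$\|G(x)\|\le2\|\nabla\phi(x)\|+\delta\quad\text{for all }x. \tag{13}$$

(c) *Steps 2 and 3.* Condition on Step 1, and let $\zeta$ minimize $\phi_N$. Lemma 4, with initial parameter $\tau$ and $r=\delta/\tau$, gives
$$\|\nabla\phi(\zeta)\|_{\rm rms}\le2\delta,\qquad2\mu_N\mathbb E[\phi_N(x')-\phi_N(\zeta)]\le\delta^2/16.$$
The block constants of $\phi_N$ are at most $2\mu_N$. By (F2), an update in Step 3 from a point $x$ lowers $\phi_N$ by at least $\|\nabla\phi_N(x)\|^2/(4b\mu_N)$ in expectation. Summing over $b$ updates and using the uniform choice of $\ell$,
$$\mathbb E\|\nabla\phi_N(\hat x)\|^2\le4\mu_N\mathbb E[\phi_N(x')-\phi_N(\zeta)]\le\delta^2/8.$$
Next,
$$\nabla\phi_N(\hat x)=[\nabla\phi(\hat x)-\nabla\phi(\zeta)]+\mu_N(\hat x-\zeta),$$
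and the two summands have a nonnegative inner product. Hence $\|\nabla\phi(\hat x)-\nabla\phi(\zeta)\|\le\|\nabla\phi_N(\hat x)\|$, and $\|\nabla\phi(\hat x)\|_{\rm rms}\le5\delta/2$. Applying (13) and removing the conditioning,
$$\|G(\hat x)\|_{\rm rms}\le6\|\delta\|_{\rm rms}\le30\mu R_0.$$

(d) *Cost.* Each iteration of Algorithm 1 makes at most one block gradient call. In Step 1, $\mu_s\le2\tau\le M_i$, so $\sum_sT_s=O(\sum_{i=1}^b\sqrt{(L_i+\tau)/\mu})$. In Step 2,
$$T_s\le13\Big(b+\sum_i\sqrt{(L_i+\tau)/\mu_s}\Big),\qquad N\le2+\log_2(1+L_{\max}/\tau),$$
with $\mu_s=2^{s-1}\tau\ge2^{s-1}\mu$. Step 3 makes fewer than $b$ calls. By Lemma 4, the expected number of denoiser evaluations is $O(\tau/\mu)$. Substituting $\max\{\tau,\mu\}$ for the normalized $\tau$ proves (i).

(e) *The single-block variant.* Here $\Phi=G$ and $\nu\le\tau$. Lemma 4 gives a point $x^\sharp$ with $\|G(x^\sharp)\|_{\rm rms}\le2\mu R_0$ and $\nu\|\bar x-x^\sharp\|_{\rm rms}\le\mu R_0/4$.

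In the final call to Res, the map $K$ of (5) is $1$-strongly monotone. Since $L\le\nu$, it satisfies $\|K(v)-G(v)/\nu\|\le2\|v-\bar x\|$. Put $d=\|\hat x-\bar x\|$. By (9), $\|K(\hat x)\|\le d/2$. Therefore $\|G(\hat x)\|\le\frac52\nu d$ and
$$d\le\|K(\hat x)\|+\|K(x^\sharp)\|+\|x^\sharp-\bar x\|\le\frac d2+\frac{\|G(x^\sharp)\|}\nu+3\|x^\sharp-\bar x\|.$$
It follows that $\|G(\hat x)\|\le5\|G(x^\sharp)\|+15\nu\|x^\sharp-\bar x\|$, so $\|G(\hat x)\|_{\rm rms}\le14\mu R_0$.

As $T_s\le13\sqrt{3\nu/\mu_s}$, the variant uses $O(1+\sqrt{L/\mu})$ full gradients. By Lemmas 2 and 4, it uses $O(\tau/\mu)$ denoiser evaluations in expectation.

(f) *Fixed budgets.* Return to the original $\tau$. If $\tau\le L$, use ABC-RED and note that $L_{\max}+\tau\le2\Lambda$. If $\tau>L$, use the variant and note that $\Lambda=L$. We have $\log(2+s)=O(1+\sqrt s)$. So, for an absolute constant $C'$, either choice makes at most $C'b(1+\sqrt{\Lambda/\mu})$ block gradient calls and, in expectation, at most $C'(1+\tau/\mu)$ denoiser evaluations.

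The number of denoiser evaluations is determined by the random indices and the known constants. Draw all indices before making any call, and redraw them until this number is at most $2C'(1+\tau/\mu)$. By Markov's inequality, this conditions on an event of probability at least $1/2$. It therefore at most doubles $\mathbb E\|G(\hat x)\|^2$. With
$$C_0=4C',\qquad\mu=\frac{4C'^2b^2\Lambda}{t_g^2}+\frac{4C'b\tau}{t_D},$$
both budgets are respected, and (7) follows. ∎

### B. Proof of Theorem 2

We first reduce lower bounds for arbitrary algorithms to a statement about supports.

A *model* consists of a finite set $V$ partitioned into nonempty sets $V_1,\dots,V_b$, matrices $B\succeq0$ and $W$ indexed by $V$, and a vector $y\ne0$. We require $\mathcal M:=B+\tau(I-W)$ to be invertible and put $\xi=\mathcal M^{-1}y$. The model represents $g(z)=\frac12z^{\mathsf T}Bz-y^{\mathsf T}z$ and $D(z)=Wz$.

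A sequence of calls determines a *reached set* $Z\subseteq V$, initially the support of $y$. A gradient call to block $i$ adds every $v\in V_i$ such that $B_{vv'}\ne0$ for some previously reached $v'$. A denoiser call does the same with $W$. Define
$$\rho:=\min\frac{\|\mathcal Mz-y\|}{\|\xi\|},$$
where the minimum is over all call sequences within the budgets and all $z$ supported on the resulting set $Z$.

**Lemma 5.** *For every model there are block sizes such that every algorithm with the given budgets has an instance with $\|G(\hat x)\|_{\rm rms}\ge\rho R_0/\sqrt2$. In this instance $g$ is convex and quadratic, $D$ is linear, and $G$ has a unique zero, at distance $R_0$ from $x^0=0$. The operators $\nabla^2g$ and $D$, and their diagonal blocks, have the same norms as $B$ and $W$ and their diagonal blocks.*

*Proof.* (a) *The instances.* Scale $y$ so that $\|\xi\|=R_0$. Put $t=t_g+t_D$ and $m=2(t+1)|V|$. Identify block $i$ with the matrix space $\mathbb R^{V_i\times m}$, under the Frobenius inner product. Let $Q=\mathrm{diag}(Q_1,\dots,Q_b)$, where the $Q_i$ are independent Haar orthogonal maps of these spaces. Fix a unit vector $a\in\mathbb R^m$. With $X=Q^{\mathsf T}x\in\mathbb R^{V\times m}$, define
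$$g(x)=\tfrac12\langle X,BX\rangle-\langle ya^{\mathsf T},X\rangle,\qquad D(x)=Q(WX).$$
Then $G(x)=Q(\mathcal MX-ya^{\mathsf T})$, and every $Q$ gives an instance with the stated properties. It suffices to bound the mean squared residual over $Q$, with the algorithm's internal randomness fixed.

(b) *Revealing $Q$ gradually.* We maintain subspaces $\mathcal K_i$, initially zero, on which $Q_i$ has been revealed. At a query point $x$, first reveal $Q_j^{\mathsf T}x_j$ for every $j$ and add it to $\mathcal K_j$. This determines $X$. If block $i$ is requested, take the rows $V_i$ of $BX-ya^{\mathsf T}$ or of $WX$, according to the type of call. Add this matrix to $\mathcal K_i$ and reveal its image under $Q_i$, which is the answer. For the output point, perform only the first operation.

By (F5), whenever $Q_j^{\mathsf T}x_j$ is not already determined, its component orthogonal to $\mathcal K_j$ has a uniformly random direction. We may generate that direction by projecting a fresh standard Gaussian matrix onto $\mathcal K_j^\perp$. The enlarged subspace is then spanned by $\mathcal K_j$ and that Gaussian matrix. New images are generated from separate independent randomness.

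Draw these Gaussian matrices in advance, one for each block and each of the at most $t+1$ points. Let $\Gamma\subseteq\mathbb R^m$ be the span of all their rows. It has a rotation-invariant distribution and dimension at most $m/2$.

(c) *An invariant.* Consider the subspace
$$\mathcal S(Z):=\{za^{\mathsf T}+Y:\ \operatorname{supp}z\subseteq Z,\ \text{every row of }Y\text{ lies in }\Gamma\}.$$
We claim that each $\mathcal K_i$, padded with zero rows, stays inside $\mathcal S(Z)$ for the current reached set $Z$. Adding a Gaussian matrix preserves this property, so at each query $X\in\mathcal S(Z)$. Left multiplication by $B$ or $W$ keeps the rows of $Y$ in $\Gamma$. By the definition of the reached set, the matrix added for the answer lies in $\mathcal S(Z')$, where $Z'$ is the updated set. This proves the claim.

(d) *The output.* By (c), $Q^{\mathsf T}\hat x=za^{\mathsf T}+Y$ belongs to $\mathcal S(Z)$ for the final $Z$. Let $P$ project onto $\Gamma^\perp$. Then $YP=0$, so
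$$\|G(\hat x)\|\ge\big\|\big(\mathcal M(za^{\mathsf T}+Y)-ya^{\mathsf T}\big)P\big\|=\|\mathcal Mz-y\|\,\|Pa\|\ge\rho R_0\|Pa\|.$$
Finally, $\mathbb E\|Pa\|^2\ge1/2$. ∎

*Proof of Theorem 2.* We construct one model for each of the three terms in (8). Applying Lemma 5 to the model with the largest term proves the theorem.

(a) *The denoiser term.* Give each block $N=\lceil2t_D/b\rceil+1\le4t_D/b$ coordinates. Let $B=0$. In each block, let $W$ be the shift $(z_1,\dots,z_N)\mapsto(0,z_1,\dots,z_{N-1})$, and let $y=(\tau,0,\dots,0)$. Then $\xi$ is the all-ones vector, and $\|\xi\|^2=bN$.

Reaching the last coordinate of a block takes at least $N-1$ denoiser calls to it. So this coordinate is unreached in at least $b/2$ blocks. In each such block the entries of $\mathcal Mz-y$ sum to $-\tau$, and their squares sum to at least $\tau^2/N$. Hence
$$\rho\ge\frac\tau{\sqrt2N}\ge\frac{b\tau}{6t_D}.$$

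(b) *The block smoothness term.* Let $\sigma=(\sum_i\sqrt{L_i})^2/t_g^2$ and $s_i=\sqrt{L_i/\sigma}$, so that $\sum_is_i=t_g$. Give block $i$ exactly $N_i=\lceil4s_i\rceil+1$ coordinates. Take $W=I$ and, up to an additive constant,
$$g(z)=\sum_i\frac{L_i}8\sum_{j=1}^{N_i}(z_{i,j}-z_{i,j-1})^2,\qquad z_{i,0}:=1.$$
Its block constants are at most $L_i$, and its global constant is at most $L_{\max}\le L$. Again $\xi$ is the all-ones vector, and $\|\xi\|^2\le4t_g+2b\le6t_g$.

The blocks whose last coordinate is reached have $\sum s_i\le t_g/4$. The blocks with $s_i<1/2$ have $\sum s_i\le t_g/2$. The remaining blocks therefore have $\sum s_i\ge t_g/4$. In each of them, $N_i\le8s_i$ and
$$\sum_{j=1}^{N_i}j\,\frac{\partial g}{\partial z_{i,j}}(z)=\frac{L_i}4(z_{i,N_i}-1)=-\frac{L_i}4.$$
By Cauchy–Schwarz, $\|\nabla_ig(z)\|^2\ge L_i^2/(16N_i^3)\ge2^{-13}\sigma^2s_i$. Summing gives $\rho\ge\sigma/444$.

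(c) *The coupling term.* Put
$$\kappa=\min\{\tau,L,bL_{\min}\},\qquad N=\lceil8t_g/b\rceil,\qquad\beta=\kappa/(64N^2).$$
Then $8\le N\le9t_g/b$. The model is a $b$-ary tree indexed by words $\omega$ over $\{1,\dots,b\}$. For each word with $|\omega|<N$ and each letter $i$, place two coordinates in $V_i$, with basis vectors $e_{\omega,i}$ and $f_{\omega i}$. Their *labels* are $\omega$ and $\omega i$, respectively. For $|\omega|<N$, define
$$h_\omega=b^{-1/2}\sum_ie_{\omega,i},\qquad a_\omega=h_\omega-b^{-1/2}\sum_if_{\omega i},\qquad c_\omega=h_\omega-f_\omega,$$
where $f_\varnothing:=0$. Set
$$B=\frac\kappa2\sum_{|\omega|<N}a_\omega a_\omega^{\mathsf T},\qquad\tau(I-W)=\beta I+\frac\kappa2\sum_{|\omega|<N}c_\omega c_\omega^{\mathsf T},\qquad y=\frac\kappa2h_\varnothing.$$

The $a_\omega$ have disjoint supports and squared norm $2$, of which $2/b$ lies in each block. Thus $\|B\|=\kappa\le L$, and the diagonal blocks of $B$ have norm $\kappa/b\le L_{\min}$. The $c_\omega$ also have disjoint supports, so $0\prec\tau(I-W)\preceq(\kappa+\beta)I\preceq2\tau I$. Hence $\|W\|\le1$.

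(d) *Few leaves are reached.* The label of every reached coordinate is a subsequence of the list of blocks requested in gradient calls so far. This holds initially. Denoiser calls preserve it, because $W$ only connects equal labels. A gradient call to block $i$ can add $e_{\omega,i}$ or $f_{\omega i}$ only if a coordinate labeled $\omega$ or $\omega j$, for some $j$, was already reached. In that case $\omega$ is a subsequence of the old list, and $\omega i$ is a subsequence of the new one.

The fraction $\pi$ of the leaves $f_\omega$, $|\omega|=N$, that are reached therefore satisfies
$$\pi\le b^{-N}\binom{t_g}N\le\left(\frac{\mathrm e\,t_g}{bN}\right)^N\le2^{-N}\le\frac1{16N}.$$

(e) *The residual is large.* We have $\mathcal Mz-y=\nabla\psi(z)$, where
$$\psi(z)=\frac\kappa4\Big[(h_\varnothing^{\mathsf T}z-1)^2+\sum_{|\omega|<N}(a_\omega^{\mathsf T}z)^2+\sum_{0<|\omega|<N}(c_\omega^{\mathsf T}z)^2\Big]+\frac\beta2\|z\|^2.$$
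The level averages
$$\bar h_j=b^{-j/2}\sum_{|\omega|=j}h_\omega\quad(0\le j<N),\qquad\bar f_j=b^{-j/2}\sum_{|\omega|=j}f_\omega\quad(1\le j\le N)$$
are $2N$ orthonormal vectors. The bracket in $\psi$ vanishes at their sum. Hence $\psi(\xi)\le\beta N$ and $\|\xi\|^2\le2N$.

The corresponding level averages of $a_\omega$ and $c_\omega$ are $\bar h_j-\bar f_{j+1}$ and $\bar h_j-\bar f_j$. By Cauchy–Schwarz on each level, the bracket is at least the sum of the squared successive differences of
$$1,\ \bar h_0^{\mathsf T}z,\ \bar f_1^{\mathsf T}z,\ \bar h_1^{\mathsf T}z,\ \dots,\ \bar f_N^{\mathsf T}z.$$
There are $2N$ differences, so the bracket is at least $(1-\bar f_N^{\mathsf T}z)^2/(2N)$.

Now let $z$ be supported on the reached set. If $\bar f_N^{\mathsf T}z\le1/2$, then $\psi(z)\ge\kappa/(32N)=2\beta N$. Otherwise $1/4<(\bar f_N^{\mathsf T}z)^2\le\pi\|z\|^2$, so $\|z\|^2\ge4N$ and again $\psi(z)\ge2\beta N$. By (F3),
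$$\|\nabla\psi(z)\|^2\ge2\beta(\psi(z)-\psi(\xi))\ge2\beta^2N\ge\beta^2\|\xi\|^2.$$
Thus $\rho\ge\beta\ge b^2\kappa/(5184\,t_g^2)$. ∎

**Remark.** Apply Lemma 5 to model (b) with one block, constant $L$, and gradient budget $\lfloor t_g/b\rfloor$. For each resulting function $g_1$, put $g(x)=g_1(b^{-1/2}\sum_ix_i)$ and $D=I$. This instance has global constant $L$, block constants $L/b\le L_{\max}$, and a solution at distance $R_0$. One gradient of $g_1$ determines the full gradient of $g$, and their norms agree. Every method restricted to full gradients therefore has worst-case residual $\Omega(b^2LR_0/t_g^2)$ on the class of Corollary 1.

### C. Proof of Proposition 1

(i) Take an even $N>t_D+1$ and $V=\{1,\dots,N\}$, with the odd indices in block 1 and the even indices in block 2. Define the skew-symmetric matrix $\mathcal J$ by $(\mathcal Jz)_j=z_{j-1}-z_{j+1}$, where $z_0=z_{N+1}=0$. Since $N$ is even, $\mathcal J$ is invertible, and $\mathcal J^{-1}e_1=-(0,1,0,1,\dots,0,1)$.

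For $s>0$, take $B=0$, $W=-s\mathcal J$, and $y=\tau se_1$. The diagonal blocks of $W$ vanish, so the denoisers in Lemma 5 are block nonexpansive. As $s\to\infty$,
$$\xi=(I/s+\mathcal J)^{-1}e_1\to\mathcal J^{-1}e_1.$$
Coordinate $N$ is never reached. If $z_N=0$, skew symmetry gives
$$\|\mathcal Mz-y\|\ge\tau s\|\mathcal J(z-\xi)\|\ge\tau s\,|\xi_N|/\|\mathcal J^{-1}\|.$$
Hence $\rho\to\infty$, and Lemma 5 proves the claim.

(ii) Let $\tilde g(x)=g(x)-g(x^*)-\langle\nabla g(x^*),x-x^*\rangle$ and
$$\mathcal V(x)=\frac1{2\gamma}\|x-x^*\|^2+2\tilde g(x).$$
Fix $x$, and write $r=G(x)$ and $h=H(x)-H(x^*)$, so that $\nabla\tilde g(x)=r-h$. By (F2), one BC-RED update $x^+$ satisfies
$$b\,[\mathbb E\mathcal V(x^+)-\mathcal V(x)]\le-\langle r,x-x^*\rangle+2\gamma\langle h,r\rangle+\left(\gamma^2L_{\max}-\tfrac32\gamma\right)\|r\|^2.$$
Convexity and (F1) give $\langle r,x-x^*\rangle\ge\|h\|^2/(2\tau)$. Also, $2\gamma\langle h,r\rangle\le\|h\|^2/(2\tau)+2\tau\gamma^2\|r\|^2$. Since $\gamma(L_{\max}+2\tau)\le1$, the right side is at most $-\gamma\|r\|^2/2$. Sum over the iterations, using $\mathcal V\ge0$ and $\mathcal V(x^0)\le(1/(2\gamma)+L)R_0^2$. ∎

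### D. Background Material

**(F1)** If $D$ is nonexpansive, then $\langle H(x)-H(x'),x-x'\rangle\ge\|H(x)-H(x')\|^2/(2\tau)$. In particular, $H$ is monotone and $2\tau$-Lipschitz [24].

**(F2)** If $F$ has block constants $M_i$, then $F(z+U_ih)\le F(z)+\langle\nabla_iF(z),h\rangle+\frac{M_i}2\|h\|^2$ [11].

**(F3)** A continuous $\sigma$-strongly monotone operator $\Psi$ on a Euclidean space has a unique zero and satisfies $\sigma\|z-z'\|\le\|\Psi(z)-\Psi(z')\|$. A differentiable $\sigma$-strongly convex function $\psi$ satisfies $\|\nabla\psi(z)\|^2\ge2\sigma(\psi(z)-\min\psi)$ [24].

**(F4)** Let $\mathcal T$ be nonexpansive with a fixed point $v^\circ$. The iterates $v^{j+1}=\frac1{j+2}v^0+\frac{j+1}{j+2}\mathcal T(v^j)$ satisfy $\|v^j-\mathcal T(v^j)\|\le2\|v^0-v^\circ\|/(j+1)$ [5].

**(F5)** Consider a uniformly random linear isometry between Euclidean spaces of equal dimension. The image, or preimage, of a fixed unit vector is uniform on the unit sphere. Given this pair of vectors, the restriction to their orthogonal complements is again a uniformly random isometry. This follows from the invariance of Haar measure. By induction, it also applies when each vector is chosen using the pairs already revealed.
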